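\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\hx}{\widehat{\boldsymbol{x}}_{\lambda}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Short Proof of the Error Bound for Sparse Reconstruction by Likelihood Maximization under Gaussian and Saturation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Srivastava and Rajwade gave an error bound for the $\ell_1$-penalized maximum likelihood estimate of a sparse signal from noisy, saturated measurements. We prove this bound from first principles in about a page, with the same constant and the same probability. At the true signal, the gradient of the loss is the conditional expectation of the gradient that a sensor without saturation would have produced. Jensen's inequality therefore removes saturation from the probabilistic part of the argument, and the saturated terms of the gradient never have to be estimated. Under the restricted eigenvalue condition used in the original proof, the bounds on the signal entries become unnecessary, and the large constant attached to the saturated measurements can be replaced by $1$. We also prove the bound when that condition is assumed only for the full sensing matrix.
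\end{abstract}

\section{Introduction}
In compressed sensing, a vector $\bx\in\mathbb{R}^n$ with $s$ non-zero entries is estimated from $m$ noisy linear measurements, where $m$ may be far smaller than $n$. If the noise is Gaussian with variance $\sigma^2$, and the normalized sensing matrix obeys a restricted eigenvalue condition, then the LASSO has squared error $O(\sigma^2 s\log n)$ \cite{BRT}. A physical sensor also clips every value outside its range. The main theorem of Banerjee, Srivastava and Rajwade \cite[Theorem 4]{BSR} is a bound of the same type for clipped measurements. Our purpose is to give it a proof that is hardly longer than the one for the LASSO.

\textbf{Problem statement:} Let $n\ge2$, and let $\bA\in\mathbb{R}^{m\times n}$ have rows $\bA^i$. For known $\sigma,\tau>0$ and a fixed $s$-sparse signal $\bx$, we observe
\begin{equation}
y_i=\max\{-\tau,\min\{\tau,\bA^i\bx+\sigma z_i\}\},\qquad i=1,\dots,m,
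\end{equation}
where the $z_i$ are i.i.d.\ $\mathcal{N}(0,1)$ and independent of $\bA$. The index sets $S^+$, $S^-$, $S_{ns}$ correspond to $y_i=\tau$, $y_i=-\tau$, $|y_i|<\tau$, and have sizes $m_1$, $m_2$, $m_3$ respectively. The rows indexed by $S_{ns}$ form the matrix $\bA_{ns}$. We wish to bound the error of the $\ell_1$-penalized maximum likelihood estimate of $\bx$.

\subsection{Previous Work}
Sparse recovery from saturated measurements by constrained $\ell_1$ minimization is studied in \cite{Laska,FL}. The estimator in \cite{BSR} instead uses the likelihood, which is a two-sided version of Tobin's censored regression likelihood \cite{Tobin}. Its analysis has four stages. Convexity is checked through the Hessian. Restricted strong convexity is derived from an expansion of the Bregman divergence and the convexity of the inverse Mills ratio. The gradient is split into three sums, two of which are bounded by a case analysis that needs $\alpha\le x_j\le\beta$. Finally, the general theorem of \cite{NRWY} is applied. The third stage treats the unsaturated residuals as standard normal. This leaves a gap: given $S_{ns}$ they are truncated, and in general not centred. We avoid the difficulty by never splitting the gradient.

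The closest other result that we know of is due to Jacobson and Zou \cite[Theorem 2]{JZ}. It treats one-sided censoring with unknown variance, under a restricted eigenvalue condition in expectation and growth conditions that involve the inverse Mills ratio at the true parameter. Our comparisons refer to the arXiv text of \cite{BSR} and the main text of \cite{JZ}; we have not consulted the journal version \cite{BPSR} of the former or the supplement of the latter.

Our ingredients are classical. The score of incomplete data is the conditional expectation of the complete score; this is Fisher's identity, familiar from the EM algorithm \cite{DLR} and from generalized residuals in econometrics \cite{GMRT}. In \cite{BHO} it is combined with tail assumptions on the complete score to bound the Fisher information of a quantized sample. Monotonicity of the inverse Mills ratio appears in \cite{Sampford}, and also underlies the convexity proof in \cite{BSR}. The cone argument is that of \cite{BRT,NRWY}, written with gradient differences as in \cite{HZ}. Our contribution is to assemble these into a short proof of the theorem of \cite{BSR}. No result from these papers is used without proof.

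Sec.~\ref{sec:main} defines the estimator and states the theorems, and Sec.~\ref{sec:concl} concludes. The proofs are in Sec.~\ref{sec:app}.

\section{Main Method}
\label{sec:main}
Write $\phi$ and $\Phi$ for the density and distribution function of $Z\sim\mathcal{N}(0,1)$. Since $\int_u^\infty t\phi(t)\,dt=\phi(u)$, the inverse Mills ratio is a conditional mean:
\begin{equation}
g(u)\triangleq\frac{\phi(u)}{1-\Phi(u)}=\E[Z\mid Z\ge u].
\label{eq:g}
\end{equation}
Both the curvature of the loss and the bound on its gradient will follow from this identity.

\subsection{Cost function and its gradient}
Up to an additive constant, the negative log-likelihood of a candidate $\bv$ is
\begin{align*}
L(\bv)\triangleq\sum_{i\in S_{ns}}\frac{(y_i-\bA^i\bv)^2}{2\sigma^2}
&-\sum_{i\in S^+}\log\Big(1-\Phi\Big(\frac{\tau-\bA^i\bv}{\sigma}\Big)\Big)\\
&-\sum_{i\in S^-}\log\Phi\Big(\frac{-\tau-\bA^i\bv}{\sigma}\Big).
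\end{align*}
For $\lambda>0$, let $\hx$ be any minimizer of $L(\bv)+\lambda\|\bv\|_1$ over a closed convex set $\mathcal{K}$ containing $\bx$. A minimizer exists because $L$ is continuous and non-negative. The choices $\mathcal{K}=[\alpha,\beta]^n$ and $\mathcal{K}=\mathbb{R}^n$ give the estimator of \cite{BSR} with and without signal constraints. Differentiation gives
\begin{equation}
\nabla L(\bv)=-\frac1\sigma\bA^{\top}\br(\bv),\qquad
r_i(\bv)\triangleq
\begin{cases}
(y_i-\bA^i\bv)/\sigma, & i\in S_{ns},\\
g\big((\tau-\bA^i\bv)/\sigma\big), & i\in S^+,\\
-g\big((\tau+\bA^i\bv)/\sigma\big), & i\in S^-.
\end{cases}
\label{eq:grad}
\end{equation}

\subsection{Theoretical Analysis}
Let $T$ be the support of $\bx$, and fix $\varrho>2$.

\medskip\noindent
\textbf{Definition D1:} A matrix $\boldsymbol{B}$ has restricted eigenvalue constant (REC) $\gamma>0$ if $\|\boldsymbol{B}\bD\|_2^2\ge\gamma\|\bD\|_2^2$ whenever $\|\bD_{T^c}\|_1\le3\|\bD_T\|_1$. $\blacksquare$

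\medskip
The bound in \cite{BSR} is presented for columns of unit norm, while its appendix works with a Gaussian matrix and approximates squared column norms by their means. We treat both designs exactly, by means of a factor $\nu$:
\begin{itemize}
\item[(U)] $\bA$ is fixed, its columns have $\ell_2$ norm at most $1$, and $\nu\triangleq1$;
\item[(G)] $\bA$ has i.i.d.\ $\mathcal{N}(0,1/m)$ entries, and $\nu\triangleq\sqrt{1+\varrho\log(n)/m}$.
\end{itemize}

\noindent
\textbf{Theorem 1:} For all $\bv,\bw\in\mathbb{R}^n$,
\[
\langle\nabla L(\bv)-\nabla L(\bw),\bv-\bw\rangle\ge\sigma^{-2}\|\bA_{ns}(\bv-\bw)\|_2^2.\quad\blacksquare
\]

\noindent
\textbf{Theorem 2:} Under (U) or (G), we have $\|\nabla L(\bx)\|_\infty\le\nu\sqrt{\varrho\log n}/\sigma$ with probability at least $1-2\exp\{-\frac12(\varrho-2)\log n\}$. $\blacksquare$

\medskip
The next statement is the main theorem. The regularization parameter chosen for it in the appendix of \cite{BSR} is
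\begin{equation}
\lambda_0\triangleq\frac2\sigma\sqrt{\frac{\varrho\log n}{m}}\,\big(\sqrt{m_3}+C_1\sqrt{m_1+m_2}\big).
\label{eq:l0}
\end{equation}
The proof there uses the REC of $\bA_{ns}$, although the statement names the REC of $\bA$. We cover both readings. Put $\mu\triangleq\sqrt m\max_{i,j}|A_{ij}|$.

\medskip\noindent
\textbf{Theorem 3:} Suppose that either
\begin{itemize}
\item[(a)] $\bA_{ns}$ has REC $\gamma$, and $C_1\ge1$; or
\item[(b)] $\bA$ has REC $\gamma$, and $C_1\ge\max\{1,\ \mu\sqrt\gamma\,\|\bx\|_2/\sigma\}$.
\end{itemize}
Then for every $\lambda>0$ with $2\|\nabla L(\bx)\|_\infty\le\lambda\le2\lambda_0$,
\begin{equation}
\|\hx-\bx\|_2^2\le\frac{144\,s\log(n)\,\sigma^2\varrho}{\gamma^2m}\big(\sqrt{m_3}+C_1\sqrt{m_1+m_2}\big)^2.
\label{eq:main}
\end{equation}
Under (U), this range of $\lambda$ contains $\lambda_0$ with probability at least $1-2\exp\{-\frac12(\varrho-2)\log n\}$. Under (G) with $\varrho\log n\le3m$, it contains $\nu\lambda_0$ with at least the same probability. $\blacksquare$

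\medskip
The first assertion is deterministic. It is therefore harmless that $\bA_{ns}$, $\lambda_0$ and possibly $\gamma$ depend on the data.

\medskip\noindent
\textbf{Observations on the bound:}
\begin{enumerate}
\item In case (a) the proof gives more. Take $\lambda=2\nu\sqrt{\varrho\log n}/\sigma$. On the event of Theorem 2, Eqn.~\ref{eq:ns} below yields
\[
\|\hx-\bx\|_2^2\le9\nu^2s\sigma^2\varrho\log(n)/\gamma^2 .
\]
No bound on the signal is needed, and saturation enters only through $\gamma$.

\item The printed statement in \cite{BSR} asks only for $\lambda\ge2\|\nabla L(\bx)\|_\infty$, but an upper limit, such as the choice $\lambda=\lambda_0$ made in its proof, is necessary. Indeed, take $\mathcal{K}=\mathbb{R}^n$, $\|\bx\|_2^2>144s\sigma^2\varrho\log(n)/\gamma^2$, and $\tau$ so large that saturation is improbable. For large $\lambda$ we have $\hx=\boldsymbol0$, so Eqn.~\ref{eq:main} fails whenever nothing saturates.

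\item In \cite{BSR}, $C_1$ bounds Mills-type ratios over the box $[\alpha,\beta]^n$, and so depends on $\bA,\alpha,\beta,\sigma,\tau$. Case (b) gives an explicit admissible value, since $\|\bx\|_2\le\sqrt s\max\{|\alpha|,|\beta|\}$ in that box. In this case some dependence on the size of the signal is unavoidable. To see this, fix $\bA,\sigma,\tau,C_1$ and take $\mathcal{K}=\mathbb{R}^n$, $\lambda=\lambda_0$. Then $\lambda_0\|\hx\|_1\le L(\boldsymbol0)$, which is bounded because $|y_i|\le\tau$. Thus $\hx$ and the right side of Eqn.~\ref{eq:main} stay bounded as $\bx$ is scaled to infinity.

\item The auxiliary results of \cite{BSR} also follow. Our Theorem 1 shows that $L$ is convex. Integrated along a segment, it gives restricted strong convexity with curvature $\gamma/(2\sigma^2)$ in case (a). Our Theorem 2 supplies the upper bound on the gradient, which is printed in \cite[Theorem 3]{BSR} as a lower bound.
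\end{enumerate}

\section{Conclusion}
\label{sec:concl}
The error bound rests on two properties of the residuals $r_i$: they decrease with the predicted measurement, and at the true signal they are conditional means of the noise. The first lets us drop the saturated terms from the curvature. The second bounds the exponential moments of the whole gradient by those of the unsaturated model. The Bregman expansion, the convexity of the inverse Mills ratio, the case analysis over the box and the general theory of $M$-estimators are all dispensed with.

\section{Appendix}
\label{sec:app}

\subsection{Proof of Theorem 1: Curvature of the Loss}
By Eqn.~\ref{eq:g} we have $g(u)\ge u$, and hence $g'(u)=g(u)(g(u)-u)\ge0$. So each $r_i(\bv)$ is a non-increasing function of $\bA^i\bv$, and every term of
\[
\langle\nabla L(\bv)-\nabla L(\bw),\bv-\bw\rangle=\frac1\sigma\sum_{i=1}^m\big(r_i(\bw)-r_i(\bv)\big)\,\bA^i(\bv-\bw)
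\]
is non-negative. The terms with $i\in S_{ns}$ contribute exactly $\sigma^{-2}\|\bA_{ns}(\bv-\bw)\|_2^2$. $\blacksquare$

\subsection{Proof of Theorem 2: Upper Bound on the Gradient}
Given $\bA$, the pairs $(z_i,y_i)$ are independent. An unsaturated $y_i$ reveals $z_i=r_i(\bx)$. The event $y_i=\tau$ is the event $z_i\ge(\tau-\bA^i\bx)/\sigma$, and $y_i=-\tau$ is the event $-z_i\ge(\tau+\bA^i\bx)/\sigma$. Eqns.~\ref{eq:g} and \ref{eq:grad} therefore give
\[
\br(\bx)=\E[\bz\mid\bA,\by],\qquad\text{so}\qquad -\sigma\nabla L(\bx)=\E[\bA^{\top}\bz\mid\bA,\by].
\]
Let $W_j$ be the $j$th entry of the last vector. Put $u=\sqrt{\varrho\log n}$ and $t=u/\nu$. By the conditional Jensen inequality,
\[
\E\,e^{\pm tW_j}\le\E\,e^{\pm t(\bA^{\top}\bz)_j}=\E\exp\Big(\frac{t^2}{2}\sum_{i=1}^mA_{ij}^2\Big)\le e^{u^2/2}.
\]
The last step is immediate under (U). Under (G), the expectation equals $(1-t^2/m)^{-m/2}=(1+u^2/m)^{m/2}\le e^{u^2/2}$.

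Markov's inequality now gives $P(|W_j|>\nu u)\le2e^{u^2/2-t\nu u}=2e^{-u^2/2}$. Summing over $j$ bounds the failure probability by $2ne^{-u^2/2}=2\exp\{-\frac12(\varrho-2)\log n\}$. $\blacksquare$

\subsection{Proof of Theorem 3: Upper Bound on the Reconstruction Error}
Let $\bD=\hx-\bx$ and $R=\sigma^2\lambda_0\sqrt s/\gamma$. Eqn.~\ref{eq:main} says that $\|\bD\|_2\le6R$.

For $0<t\le1$, the point $\hx-t\bD$ lies in $\mathcal{K}$. Optimality of $\hx$ and convexity of the norm give $L(\hx)-L(\hx-t\bD)\le t\lambda(\|\bx\|_1-\|\hx\|_1)$. Dividing by $t$ and letting $t\to0$, we get $\langle\nabla L(\hx),\bD\rangle\le\lambda(\|\bx\|_1-\|\hx\|_1)$. Together with Theorem 1 and $\|\nabla L(\bx)\|_\infty\le\lambda/2$, this yields
\begin{align}
0\le\sigma^{-2}\|\bA_{ns}\bD\|_2^2
&\le\lambda\big(\|\bx\|_1-\|\hx\|_1+\tfrac12\|\bD\|_1\big)\label{eq:basic}\\
&\le\tfrac\lambda2\big(3\|\bD_T\|_1-\|\bD_{T^c}\|_1\big),\nonumber
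\end{align}
where the second line uses $\|\hx\|_1\ge\|\bx\|_1-\|\bD_T\|_1+\|\bD_{T^c}\|_1$. Hence $\bD$ lies in the cone of Definition D1. Since $\|\bD_T\|_1\le\sqrt s\|\bD\|_2$ and $\lambda\le2\lambda_0$, we also have
\begin{equation}
\|\bA_{ns}\bD\|_2^2\le\tfrac32\sigma^2\lambda\sqrt s\,\|\bD\|_2\le3\gamma R\|\bD\|_2.
\label{eq:ns}
\end{equation}

\noindent\textbf{Case (a):} The left side of Eqn.~\ref{eq:ns} is at least $\gamma\|\bD\|_2^2$, so $\|\bD\|_2\le3R$.

\medskip\noindent\textbf{Case (b):} Inserting $\|\hx\|_1\ge\|\bD\|_1-\|\bx\|_1$ in Eqn.~\ref{eq:basic} gives $\|\bD\|_1\le4\|\bx\|_1\le4\sqrt s\|\bx\|_2$. As $|\bA^i\bD|\le\mu\|\bD\|_1/\sqrt m$, the saturated rows contribute to $\|\bA\bD\|_2^2$ at most
\[
16s\mu^2\|\bx\|_2^2\,\frac{m_1+m_2}{m}\le\frac{16s\sigma^2}{\gamma}\cdot\frac{C_1^2(m_1+m_2)}{m}\le\frac{16s\sigma^2}{\gamma}\cdot\frac{\sigma^2\lambda_0^2}{4}=4\gamma R^2.
\]
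Here we used the condition on $C_1$, and then Eqn.~\ref{eq:l0} with $\varrho\log n\ge1$. Adding Eqn.~\ref{eq:ns} and using the REC of $\bA$, we get $\|\bD\|_2^2\le3R\|\bD\|_2+4R^2$, so $\|\bD\|_2\le4R$.

\medskip\noindent\textbf{The range of $\lambda$:} Since $C_1\ge1$, we have $\sqrt{m_3}+C_1\sqrt{m_1+m_2}\ge\sqrt m$ for every outcome. On the event of Theorem 2, it follows that $2\|\nabla L(\bx)\|_\infty\le\nu\lambda_0$. Finally, $\nu=1$ under (U), and $\nu\le2$ under (G) when $\varrho\log n\le3m$. $\blacksquare$

\end{document}
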